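\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{prop}{\textbf{Proposition}}
\newtheorem{definition}{\textbf{Definition}}
\newcommand{\proofend}{\hfill$\blacksquare$}

\begin{document}

\title{A Counting Proof for the Rate Region of the\\
$(4,3,3)$ Exact-Repair Regenerating Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An elementary proof is given of Tian's characterization of the rate
region of $(n,k,d)=(4,3,3)$ exact-repair regenerating codes, linear or
not. The one bound that goes beyond the cut-set bound is obtained by
counting a single set of message triples in two ways: a five-step
decoding shows that there are few triples, and one application of
H\"older's inequality shows that there are many. The decoding is built
on a grouping of the code symbols due to Duursma. No entropy,
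probability, symmetry reduction or computer calculation is used. The
achievability follows from the known layered codes, and is included to
make the proof self-contained.
\end{abstract}

\section{Introduction}

In the regenerating code model of Dimakis {\em et al.}
\cite{Dimakis:10}, a message of $B$ bits is spread over $n$ nodes that
hold $\alpha$ bits each. Any $k$ nodes must suffice to read the
message, and a lost node must be replaceable by downloading $\beta$
bits from each of $d$ others. If the replacement only has to keep the
system working (functional repair), the best tradeoff between $\alpha$
and $\beta$ is given by a cut-set bound \cite{Dimakis:10}.

Exact repair asks for the lost content itself. Shah {\em et al.}
\cite{Shah:12} showed that most points of the cut-set bound can then no
longer be met with equality. Tian \cite{Tian:13} showed that in general
they cannot even be approached, by determining the rate region for
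$(n,k,d)=(4,3,3)$. The difficult part of his theorem is the inequality
\begin{align}
4\alpha+6\beta\geq 3B, \label{eqn:key}
\end{align}
which he derived from a symmetry reduction and a long, computer-found
chain of entropy inequalities.

Several other proofs of (\ref{eqn:key}) have appeared since. It is a
special case of the outer bounds of Sasidharan, Senthoor and Kumar
\cite{Sasidharan:13} and of Mohajer and Tandon \cite{Mohajer:15}. Guo,
Yeung and Gao \cite{Guo:24} simplified the machine proof, and Prakash
and Krishnan \cite{Prakash:15} gave a rank argument for linear codes.
Tian \cite{Tian:26} recently settled every case with $k=d$, using
entropy estimates on auxiliary conditional copies of the node contents.
The simplest proofs of (\ref{eqn:key}) known to us are the two entropy
calculations of Duursma \cite[Sec.~1.1]{Duursma:14},
\cite[App.~A]{Duursma:15}. Each adds three cut-set estimates and
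regroups their terms by submodularity.

In this work the entropy calculation is replaced by a double count. We
consider triples of messages $(x,y,z)$ in which $x$ agrees with $y$ on
certain $\alpha+2\beta$ coded bits, and $y$ agrees with $z$ on another
$\alpha+2\beta$ coded bits. There are at least
$2^{3B-2\alpha-4\beta}$ such triples. On the other hand, the whole
triple can be decoded from $\alpha+\beta$ coded bits of $x$ and
$\alpha+\beta$ coded bits of $z$, so there are at most
$2^{2\alpha+2\beta}$ of them. Comparing the two counts gives
(\ref{eqn:key}). The four groups of coded bits are those of Duursma's
first proof, and the method of counting chains in two ways is that of
Katz and Tao \cite{KatzTao:99}. Our contribution is the set of triples
and its decoding.

Section \ref{sec:definition} fixes the model and proves the cut-set
bounds that are needed, and Section \ref{sec:main} states the theorem.
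Its two directions are proved in Sections \ref{sec:achievability} and
\ref{sec:converse}; the latter ends with a comparison to earlier
proofs. Section \ref{sec:conclusion} contains closing remarks.

\section{Problem Definition}
\label{sec:definition}

\subsection{Exact-Repair Regenerating Codes}

The model is that of \cite{Tian:13}. Let $I_n=\{1,\ldots,n\}$. For two
functions $X$ and $Y$ of the message, we say that $X$ {\em determines}
$Y$, and write $X\rightarrow Y$, if there is a function $g$ such that
$Y(m)=g(X(m))$ for every message $m$. We write $X\rightarrow m$ if $X$
determines the message itself.

\begin{definition}
An $(N,K_d,K)$ exact-repair regenerating code for the $(4,3,3)$ case,
where $N\geq 2$, is a family of maps
\begin{align*}
W_i:I_N\to I_{K_d},\qquad S_{i,j}:I_N\to I_K,
\end{align*}
indexed by $i,j\in I_4$ with $i\neq j$, such that
\begin{itemize}
\item any three of $W_1,W_2,W_3,W_4$ determine the message;
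\item $W_i$ determines $S_{i,j}$ for each $j\neq i$;
\item the three maps $S_{i,j}$ with $i\neq j$ together determine $W_j$.
\end{itemize}
\end{definition}

Here $W_i(m)$ is the content of node $i$ when the message is $m$, and
$S_{i,j}(m)$ is what node $i$ sends when node $j$ is repaired. In bits,
$B=\log N$, $\alpha=\log K_d$ and $\beta=\log K$.

\begin{definition}
\label{def:region}
The rate region $\mathcal{R}$ consists of the pairs
$(\bar\alpha,\bar\beta)$ such that, for every $\epsilon>0$, some code
has $\alpha/B\leq\bar\alpha+\epsilon$ and
$\beta/B\leq\bar\beta+\epsilon$.
\end{definition}

\subsection{Two Decoding Rules}

Whenever $\{i,j,p,q\}=I_4$, we have
\begin{align}
(W_i,S_{p,j},S_{q,j})&\rightarrow W_j, \label{eqn:node}\\
(W_i,W_j,S_{p,q})&\rightarrow m. \label{eqn:message}
\end{align}
In (\ref{eqn:node}), node $i$ supplies the one missing repair symbol
for node $j$. In (\ref{eqn:message}), nodes $i$ and $j$ supply the two
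missing repair symbols for node $q$, after which three nodes are known.

\subsection{Review of the Cut-Set Outer Bound}

Three of the cut-set bounds of \cite{Dimakis:10} will be needed:
\begin{align}
N\leq K_d^3,\qquad N\leq K_d^2K,\qquad N\leq K^6. \label{eqn:cutset}
\end{align}
The first holds because three nodes determine the message, and the
second holds by (\ref{eqn:message}). For the third, the symbols
$S_{1,4},S_{2,4},S_{3,4}$ determine $W_4$. Adding $S_{1,3},S_{2,3}$
gives $W_3$ by (\ref{eqn:node}), and adding $S_{1,2}$ gives the message
by (\ref{eqn:message}).

\section{Main Result}
\label{sec:main}

We give a new proof of the following theorem of Tian \cite{Tian:13}.

\begin{theorem}
\label{thm:main}
For $(n,k,d)=(4,3,3)$, a pair $(\bar\alpha,\bar\beta)$ lies in
$\mathcal{R}$ if and only if
\begin{align*}
3\bar\alpha\geq 1,\quad 2\bar\alpha+\bar\beta\geq 1,\quad
4\bar\alpha+6\bar\beta\geq 3,\quad 6\bar\beta\geq 1.
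\end{align*}
\end{theorem}

The pair $(\frac25,\frac15)$, which is achievable with functional
repair \cite{Dimakis:10}, violates the third inequality. This is the
gap between the two kinds of repair.

\section{Achievability Proof}
\label{sec:achievability}

We use the layered codes of \cite{Layered:15}, as is also done in
\cite{Tian:26}. Fix $r\in\{2,3,4\}$. For every set of $r$ nodes, take
$r-1$ fresh message bits and their parity, and place one of these $r$
bits on each node of the set. A missing bit is the binary sum of the
other bits in its set. Hence any three nodes determine the message, and
node $j$ is repaired if each other node $i$ sends its bits from the
sets that contain both $i$ and $j$. The parameters are
\begin{align*}
B=(r-1)\binom{4}{r},\quad \alpha=\binom{3}{r-1},\quad
\beta=\binom{2}{r-2};
\end{align*}
see Table \ref{table:codes}.

\begin{table}
\centering
\caption{The three layered codes.}
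\label{table:codes}
\begin{tabular}{|c|c|c|c|c|}
\hline
$r$&$B$&$\alpha$&$\beta$&$(\alpha/B,\beta/B)$\\\hline
4&3&1&1&$(1/3,1/3)$\\\hline
3&8&3&2&$(3/8,1/4)$\\\hline
2&6&3&1&$(1/2,1/6)$\\\hline
\end{tabular}
\end{table}

The three pairs in the table are the points where consecutive boundary
lines in Theorem \ref{thm:main} meet. The region described there thus
consists of the pairs that dominate a convex combination of these
three. Running copies of the three codes side by side, on separate
parts of the message, gives every convex combination with rational
weights. By Definition \ref{def:region}, the set $\mathcal{R}$ is
closed, and a pair stays in it when either coordinate is increased. It
therefore contains the whole region. \proofend

\section{Converse Proof}
\label{sec:converse}

If $N^c\leq K_d^aK^b$ holds for all codes, with $a,b\geq0$, then taking
logarithms and letting $\epsilon\to0$ in Definition \ref{def:region}
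gives $a\bar\alpha+b\bar\beta\geq c$ on $\mathcal{R}$. In view of
(\ref{eqn:cutset}), it remains to show that every code satisfies
\begin{align}
N^3\leq K_d^4K^6. \label{eqn:goal}
\end{align}

\subsection{Decoding a Triple of Messages}

\begin{definition}
Let
\begin{align*}
U=(W_4,S_{1,3},S_{2,3}),\qquad V=(W_2,S_{1,4},S_{3,4}),
\end{align*}
and let $\mathcal{T}$ be the set of triples $(x,y,z)$ of messages, not
necessarily distinct, with $U(x)=U(y)$ and $V(y)=V(z)$.
\end{definition}

\begin{prop}
\label{prop:decode}
A triple $(x,y,z)\in\mathcal{T}$ can be recovered from the four symbols
\begin{align*}
W_3(x),\quad S_{1,2}(x),\quad W_1(z),\quad S_{2,4}(z).
\end{align*}
Consequently $|\mathcal{T}|\leq K_d^2K^2$.
\end{prop}

{\em Proof:} By (\ref{eqn:node}), $U\rightarrow(W_3,W_4)$ and
$V\rightarrow(W_2,W_4)$. So each of $U$ and $V$ determines all three of
\begin{align*}
S_{3,4},\quad W_4,\quad S_{2,3}.
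\end{align*}
Each of these three symbols therefore has the same value at $x$, $y$
and $z$, and we write it without an argument. Now decode, alternating
between the two ends of the triple:
\begin{enumerate}
\item $W_3(x)$ gives $S_{3,4}$.
\item $W_1(z),S_{2,4}(z),S_{3,4}$ give $W_4$, by (\ref{eqn:node}).
\item $W_3(x),W_4,S_{1,2}(x)$ give $x$, by (\ref{eqn:message}), and
hence $S_{2,3}$.
\item $W_1(z),W_4,S_{2,3}$ give $z$, by (\ref{eqn:message}).
\item $U(y)=U(x)$ and $V(y)=V(z)$ give nodes $2$, $3$ and $4$ of $y$,
and hence $y$. \proofend
\end{enumerate}

\subsection{Converse Proof of Theorem \ref{thm:main}}

Let $u(y)$ be the number of messages with the same value of $U$ as $y$,
and define $v(y)$ likewise for $V$. Choosing the middle message first
gives $|\mathcal{T}|=\sum_y u(y)v(y)$. Each value taken by $U$
contributes exactly $1$ to $\sum_y 1/u(y)$, so this sum is at most
$K_dK^2$, and the same holds for $V$. By H\"older's inequality with
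three equal exponents, and then Proposition \ref{prop:decode},
\begin{align*}
N^3&\leq\Big(\sum_y u(y)v(y)\Big)\Big(\sum_y\frac{1}{u(y)}\Big)
\Big(\sum_y\frac{1}{v(y)}\Big)\\
&\leq K_d^2K^2\cdot K_dK^2\cdot K_dK^2=K_d^4K^6.
\end{align*}
This is (\ref{eqn:goal}), and Theorem \ref{thm:main} follows. \proofend

\subsection{The Counting Proof Approach}

The closest earlier argument is Duursma's first proof
\cite[App.~A]{Duursma:15}, whose core he traces to \cite{Tian:13}. It
bounds $3B$ by the sum of the entropies of $U$, $V$, $(W_3,S_{1,2})$
and $(W_1,S_{2,4})$. We owe to it these four tuples, and also the order
$S_{3,4},W_4,S_{2,3}$ in which the shared symbols are used. In that
proof, three cut-set estimates are each split by the chain rule, and
the conditioning in each is weakened in a different way. A term
$H(S_{3,4})$ is then split off from one estimate, and is absorbed when
the conditional terms are reassembled. Duursma's second proof, which
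follows \cite{Sasidharan:13}, also combines three cut-set estimates,
and needs in addition a bound on the joint entropy of two repair
symbols sent by one node.

Those calculations are already short, and the gain here is in structure
and prerequisites rather than in the number of lines. There are no
intermediate estimates to combine and no terms to cancel. The repair
and reconstruction conditions enter only through one injective map,
which is checked by running a decoder. The only analytic step is a
single use of H\"older's inequality, which knows nothing of the code
beyond the number of values of $U$ and $V$. The coefficients of
(\ref{eqn:key}) can also be read off directly. Three messages are
decoded, and each of the four nodes and each of the six symbols
$S_{i,j}$ with $i<j$ is paid for exactly once.

The lower bound on $|\mathcal{T}|$ implicit above is classical. It is
the matrix inequality of \cite{Atkinson:60}, which counts walks of
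length three in a bipartite graph, and it is the two-link case of
\cite[Lemma~2.1]{KatzTao:99}. Attaching $x$ and $z$ to $y$ is also a
counting analogue of the conditional copies of Zhang and Yeung
\cite{ZhangYeung:98}. Such copies were applied to regenerating codes in
\cite{Tian:26}, where they are taken over single nodes and combined
with a refined entropic cut-set bound. That argument covers all $k=d$,
whereas ours is specific to $(4,3,3)$.

\section{Conclusion}
\label{sec:conclusion}

The converse for $(4,3,3)$ exact-repair regenerating codes reduces to
four injective maps and one use of H\"older's inequality. Three of the
maps describe a single message and give cut-set bounds. The fourth
describes a triple of overlapping messages and gives the bound that
separates exact from functional repair. For the layered codes with
$r=2$ and $r=3$, equality holds in (\ref{eqn:goal}), so this fourth map
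is a bijection.

\end{document}
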